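\documentclass[journal,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Relevance-Complexity Region of\\ Distributed Scalable Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scalable information bottleneck, one encoder describes its observation in $T$ stages, and each stage tells the decoder more about a hidden label. We consider $K$ separate encoders, each with $T$ stages, and any number of decoders. Each decoder receives an arbitrary number of stages from each encoder and may hold side information. When the observations and the side information are conditionally independent given the label, we give a single-letter characterization of the whole relevance-complexity region. It contains the known regions of the scalable, distributed and multiple description versions of the problem. We evaluate the region for vector Gaussian sources with any $K$ and $T$, and for two binary symmetric observations with crossover probabilities at least $1/5$. These results use the logarithmic loss on blocks. With synchronous decoders and a constraint on the total complexity of each stage, we also determine the region under the symbolwise loss, and we show that the two losses differ in general. We end with an application to pattern classification.
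\end{abstract}

\section{Introduction}
A good representation of an observation $Y$ is short and still predicts a label $X$. The information bottleneck (IB) method \cite{tishby} measures the first property by a rate, called complexity, and the second by a mutual information, called relevance. Its operational form is remote source coding under logarithmic loss. Mahvari, Kobayashi and Zaidi \cite{mkz1} studied the scalable version, in which one encoder sends $T$ successive descriptions. Their main theorem states that the optimal region is
\begin{equation}\label{eq:mkz}
\sum_{l=1}^t R_l\ge I(Y;U_1,\dots,U_t),\qquad \Delta_t\le I(X;U_1,\dots,U_t),\qquad t=1,\dots,T,
\end{equation}
over Markov chains $X-Y-(U_1,\dots,U_T)$. They evaluated it for binary symmetric and scalar Gaussian sources.

This paper treats the case in which the observation is split among $K$ encoders that cannot communicate. For instance, several cameras watch one scene and each streams a layered description. One user receives three layers from the first camera and none from the second, while another receives one layer from each and also has a sensor of its own. The same streams must serve all users. The difficulty is that the best way to compress one stream depends on what a user receives from the others.

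Theorem~\ref{th:main} determines the relevance-complexity region for all $K$ and $T$ and for every family of decoders. In particular, it covers all $(T+1)^K$ reception patterns at once. Theorem~\ref{th:sum} extends \eqref{eq:mkz} to $K$ encoders under the symbolwise loss used in \cite{mkz1}, when the total complexity of each stage is constrained. We then obtain explicit binary and vector Gaussian regions. The binary one rests on a two-encoder form of Mrs.\ Gerber's lemma.

The closest earlier results each cover one part of this model. For one encoder, regions of the form \eqref{eq:mkz} go back to \cite{tiandiggavi,tianchen}. Different labels are treated in \cite{yang}, and vector Gaussian sources with degraded side information in \cite{mkz2}. For one stage and one decoder, the model is the CEO problem under logarithmic loss. It was solved by Courtade and Weissman \cite{cw}, with extensions to side information and to Gaussian vectors in \cite{ez,ugur}. For one stage and several decoders, Pichler, Piantanida and Matz \cite{pichler} found the region for a restricted family of decoders, which includes all decoders when $K=2$. They also observed that a rate too small for typicality decoding can be useful. Multistage and multidecoder CEO problems under quadratic distortion were studied by Chen and Berger \cite{cb1,cb2}. To our knowledge, the logarithmic loss region was unknown for $K=T=2$, and also for $T=1$ and $K=3$ with a decoder for every subset of encoders.

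Our converse chooses its auxiliary variables in the manner of \cite{wagner,cw}. Our code combines the channel simulation of Li and El Gamal \cite{sfrl} with random binning. We estimate the entropy of the bin indices, much as in \cite{osrb}, and, as in noisy network coding \cite{nnc}, the quantized sequences need not be decoded. This is what allows one code to meet the converse at all decoders.

We write $[K]=\{1,\dots,K\}$, $A^n=(A_1,\dots,A_n)$ and $A_i^n=(A_i,\dots,A_n)$. Logarithms are to base $2$, the binary entropy function is $h_2$, and $a\star b=a(1-b)+b(1-a)$. Vectors are compared componentwise, and $\one$ is the all-one vector. For symmetric matrices, $\preceq$ is the positive semidefinite order and $|\cdot|$ is the determinant. All alphabets are Polish spaces.

\section{Problem Formulation}
Let $\bY=(Y_1,\dots,Y_K)$ be the observations. Decoder $j\in[J]$ has a label $X_j$, side information $Z_j$ (possibly constant), and a depth vector $\bt_j=(t_{j,1},\dots,t_{j,K})\in\{0,\dots,T\}^K$. The source consists of $n$ i.i.d.\ copies of $(\bY,(X_j,Z_j)_{j\in[J]})$, and $\bY_i$ denotes the observations at time $i$. A code consists of the following.
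\begin{itemize}
\item Encoder $k\in[K]$ produces descriptions $M_{k,l}=\phi_{k,l}(Y_k^n)$, $l\in[T]$, with values in finite sets $\mathcal M_{k,l}$.
\item Decoder $j$ receives $Z_j^n$ and $M^{\bt_j}$, where $M^{\bt}=(M_{k,l}:k\in[K],\ l\le t_k)$.
\end{itemize}
A tuple $((R_{k,l}),(\Delta_j))$ with $R_{k,l}\ge0$ and $\Delta_j\in\mathbb R$ is \emph{achievable} if for every $\epsilon>0$ some code satisfies
\begin{equation}\label{eq:ach}
\frac1n\log|\mathcal M_{k,l}|\le R_{k,l}+\epsilon\quad\forall k,l,\qquad\quad
\frac1n I(X_j^n;M^{\bt_j}|Z_j^n)\ge\Delta_j-\epsilon\quad\forall j.
\end{equation}
The achievable tuples form a closed set $\Rc$, the \emph{relevance-complexity region}.

For a finite label, let decoder $j$ output a pmf $\hat P$ on $\mathcal X_j^n$ and pay $-\frac1n\log\hat P(X_j^n)$. The relevance in \eqref{eq:ach} is then $H(X_j|Z_j)$ minus the least expected loss. This \emph{block loss} corresponds to the mutual information criterion of \cite{mkz2,ez,pichler}. The \emph{symbolwise loss} of \cite{mkz1} restricts $\hat P$ to product pmfs. It replaces the relevance by $\frac1n\sum_i I(X_{j,i};M^{\bt_j}|Z_j^n)$, which is never larger. We use the block loss unless stated otherwise.

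For outputs $A$ and $B$ of channels with input $\bY$, write $A\sqsubseteq B$ if $P_{A|\bY}$ is a stochastically degraded version of $P_{B|\bY}$.

\begin{assumption}\label{as}
There is a random variable $W$ such that $Y_1,\dots,Y_K$ are conditionally independent given $W$, and $Z_j\sqsubseteq W\sqsubseteq (X_j,Z_j)$ for all $j$.
\end{assumption}

The main instance is the \emph{CEO model}: all labels equal $X$, and for each $j$ the variables $Y_1,\dots,Y_K,Z_j$ are conditionally independent given $X$. Here $W=X$, and no ordering among the $Z_j$ is needed. Every source in \cite{mkz1} is of this form, with $K=1$. The assumption also covers a common label $X$ and common side information $Z$ when the observations are independent given $W=(X,Z)$. Without side information, it covers different labels $X_j$ that all determine a coarse class $W$ given which the observations are independent.

\section{Relevance-Complexity Region of $K$-Encoder $T$-Scalable Information Bottleneck}
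Call $(Q,U)$, with $U=(U_{k,l})_{k\in[K],l\in[T]}$, \emph{admissible} if $Q$ is independent of the source, each $U_{k,l}$ takes finitely many values, and the conditional pmf of $U$ given the source and $Q$ has the form
\begin{equation}\label{eq:adm}
\prod_{k=1}^K p(u_{k,1},\dots,u_{k,T}|y_k,q).
\end{equation}
Put $U_k^l=(U_{k,1},\dots,U_{k,l})$ and $U^{\bs}=(U_1^{s_1},\dots,U_K^{s_K})$, where $U_k^0$ is constant. For depth vectors $\bs\le\bt$, let
\[
R(\bs,\bt)=\sum_{k=1}^K\ \sum_{l=s_k+1}^{t_k}R_{k,l}.
\]

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, $\Rc$ is the closure of the set of tuples for which some admissible $(Q,U)$ satisfies
\begin{equation}\label{eq:main}
\Delta_j\le R(\bs,\bt_j)+I(\bY;U^{\bs}|Z_j,Q)-I(\bY;U^{\bt_j}|X_j,Z_j,Q)\qquad\forall j,\ \forall \bs\le\bt_j.
\end{equation}
Let $L=\sum_j\prod_k(t_{j,k}+1)$ be the number of these inequalities. If the source alphabets are finite, one may take $|\mathcal Q|\le L+1$ and $|\mathcal U_{k,l}|\le|\mathcal Y_k|+L$, and the closure is not needed.
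\end{theorem}

\begin{remark}
In the CEO model, put $r_{k,l}=I(Y_k;U_k^l|X,Q)$. Then $I(\bY;U^{\bs}|X,Z_j,Q)=\sum_k r_{k,s_k}$ and $I(\bY;U^{\bs}|Z_j,Q)=I(X;U^{\bs}|Z_j,Q)+\sum_k r_{k,s_k}$. Hence \eqref{eq:main} becomes
\begin{equation}\label{eq:ceo}
\Delta_j\le R(\bs,\bt_j)+I(X;U^{\bs}|Z_j,Q)-\sum_{k=1}^K\big(r_{k,t_{j,k}}-r_{k,s_k}\big)\qquad\forall j,\ \forall\bs\le\bt_j.
\end{equation}
For $T=J=1$ this is the region of \cite{cw,ez}. We use this form in Section~\ref{sec:ex}.
\end{remark}

We prove the converse, the achievability and the cardinality bounds in turn. Only the converse uses Assumption~\ref{as}.

\subsection{Converse}
Fix a code, and generate $W^n$ from $\bY^n$ through the memoryless channel $P_{W|\bY}$. Let $\iota$ be uniform on $[n]$ and independent of everything else. Identify the single-letter source with the source at time $\iota$, and set
\[
Q=(\iota,\bY^{\iota-1},W_{\iota+1}^n),\qquad U_{k,l}=M_{k,l}.
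\]
Then $Q$ is independent of the source at time $\iota$. Given $Q$ and that source symbol, $U_k^T$ is a function of $Q$, of $Y_{k,\iota}$ and of the future observations $Y_{k,\iota+1}^n$. These futures are conditionally independent across $k$, with laws determined by $W_{\iota+1}^n$. Thus $(Q,U)$ is admissible.

Let $M$ be a function of $\bY^n$ with finitely many values. For outputs $A,B$ of memoryless channels with input $\bY$, define
\[
\Gamma_M(A,B)=\sum_{i=1}^n I(M;\bY_i|\bY^{i-1},B_i,A_{i+1}^n)=\sum_{i=1}^n I(M,\bY^{i-1},A_{i+1}^n;\bY_i|B_i).
\]
The two sums agree because $(\bY^{i-1},A_{i+1}^n)$ is independent of $(\bY_i,B_i)$. They depend on $A$ and $B$ only through $P_{A|\bY}$ and $P_{B|\bY}$. We need three properties.
\begin{itemize}
\item[(i)] If $A\sqsubseteq A'$, then $\Gamma_M(A,B)\le\Gamma_M(A',B)$. This is data processing in the second sum.
\item[(ii)] $\Gamma_M(B,B)=H(M|B^n)$. Indeed, $H(M|B^n)=\sum_i I(M;\bY_i|\bY^{i-1},B^n)$, and $B^{i-1}$ is independent of $(M,\bY_i,B_i^n)$ given $\bY^{i-1}$.
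\item[(iii)] $\Gamma_{M^{\bs}}(W,B)=nI(\bY;U^{\bs}|B,Q)$, by the definition of $Q$.
\end{itemize}
Since $Z_j\sqsubseteq W\sqsubseteq(X_j,Z_j)$, these give
\begin{equation}\label{eq:two}
H(M^{\bs}|Z_j^n)\le nI(\bY;U^{\bs}|Z_j,Q),\qquad
H(M^{\bt_j}|X_j^n,Z_j^n)\ge nI(\bY;U^{\bt_j}|X_j,Z_j,Q).
\end{equation}
If the code satisfies \eqref{eq:ach}, then for every $\bs\le\bt_j$,
\begin{align*}
n(\Delta_j-\epsilon)&\le H(M^{\bt_j}|Z_j^n)-H(M^{\bt_j}|X_j^n,Z_j^n)\\
&\le \sum_k\sum_{l=s_k+1}^{t_{j,k}}n(R_{k,l}+\epsilon)+H(M^{\bs}|Z_j^n)-H(M^{\bt_j}|X_j^n,Z_j^n).
\end{align*}
By \eqref{eq:two}, the tuple $((R_{k,l}+\epsilon),(\Delta_j-\epsilon))$ satisfies \eqref{eq:main}. Letting $\epsilon\to0$ proves the converse.

\subsection{Achievability}
Fix an admissible $(Q,U)$ and a tuple satisfying \eqref{eq:main}. We use the conditional form of the strong functional representation lemma \cite{sfrl}, which states the following. For random variables $(A,C,V)$ with $V$ finite, there are a variable $\Lambda$ independent of $(A,C)$ and a map $g$ such that $V'=g(A,C,\Lambda)$ satisfies $(A,C,V')\sim(A,C,V)$ and
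\begin{equation}\label{eq:sfrl}
H(V'|C,\Lambda)\le I(A;V|C)+\log\big(I(A;V|C)+1\big)+4.
\end{equation}

{\bf Step 1: Simulating the test channels.} A bar denotes a block of $m$ symbols. Let $\bar Q$ be i.i.d.\ and independent of the source. For each $k$ and for $l=1,\dots,T$, apply the lemma to the $m$-fold product law with $A=\bar Y_k$, $C=(\bar Q,\bar U_k^{l-1})$ and $V=\bar U_{k,l}$. Take the resulting variables $\Lambda_{k,l}$ independent of one another, of $\bar Q$ and of the source, and let $\Lambda$ be their collection. Then $\bar U_k^T$ is a function of $(\bar Y_k,\bar Q,\Lambda)$. By \eqref{eq:adm}, the source block together with $(\bar Q,\bar U)$ has exactly the $m$-fold product law.

We claim that, for every $\bs$ and for $B$ equal to $Z_j$ or $(X_j,Z_j)$,
\begin{equation}\label{eq:sim}
0\le H(\bar U^{\bs}|\bar B,\bar Q,\Lambda)-mI(\bY;U^{\bs}|B,Q)\le O(\log m).
\end{equation}
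Since $I(\bY;U^{\bs}|B,Q)=H(U^{\bs}|B,Q)-H(U^{\bs}|\bY,Q)$, the middle expression equals
\[
mH(U^{\bs}|\bY,Q)-I(\bar U^{\bs},\bar B,\bar Q;\Lambda).
\]
On the one hand,
\[
I(\bar U^{\bs},\bar B,\bar Q;\Lambda)\le I(\bar U^{\bs},\bar{\bY},\bar B,\bar Q;\Lambda)=I(\bar U^{\bs};\Lambda|\bar{\bY},\bar B,\bar Q)=mH(U^{\bs}|\bY,Q).
\]
On the other hand,
\begin{align*}
I(\bar U^{\bs},\bar B,\bar Q;\Lambda)
&\stackrel{(a)}{\ge}\sum_k\sum_{l\le s_k}I(\bar U_k^l,\bar Q;\Lambda_{k,l})
\stackrel{(b)}{=}\sum_k\sum_{l\le s_k}I(\bar U_{k,l};\Lambda_{k,l}|\bar U_k^{l-1},\bar Q)\\
&\stackrel{(c)}{\ge}\sum_k\sum_{l\le s_k}H(\bar U_{k,l}|\bar Y_k,\bar U_k^{l-1},\bar Q)-O(\log m)
\stackrel{(d)}{=}mH(U^{\bs}|\bY,Q)-O(\log m).
\end{align*}
Here (a) uses the independence of the $\Lambda_{k,l}$; (b) uses the independence of $\Lambda_{k,l}$ and $(\bar U_k^{l-1},\bar Q)$; (c) is \eqref{eq:sfrl}; and (d) is \eqref{eq:adm}. This proves \eqref{eq:sim}.

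{\bf Step 2: Binning.} Take $N$ independent copies of Step 1, marked by a tilde, so that $n=mN$. Let $F=(F_{k,l})$ be independent uniformly random maps, independent of all else, where $F_{k,l}$ maps the alphabet of $\tilde U_k^l$ to a set of size $\lceil2^{nR_{k,l}}\rceil$. Encoder $k$ sends
\[
M_{k,l}=F_{k,l}(\tilde U_k^l).
\]
Thus stage $l$ bins all layers up to $l$ together. For now, all terminals share $\Cc=(\tilde Q,\tilde\Lambda,F)$, which is independent of the source.

Fix $j$, and write $\bt=\bt_j$ and $D=(Z_j^n,\tilde Q,\tilde\Lambda)$. Then $H(M^{\bt}|Z_j^n,\Cc)=\EE[-\log\pi]$, where
\[
\pi=\sum_{u}p_{\tilde U^{\bt}|D}(u|D)\ 1\big\{F_{k,l}(u_k^l)=F_{k,l}(\tilde U_k^l)\ \text{for all $k$ and all } l\le t_k\big\}.
\]
For a given $u$, let $s_k$ be the largest $s\le t_k$ with $u_k^s=\tilde U_k^s$. For every $l$ with $s_k<l\le t_k$, the two arguments of $F_{k,l}$ differ. The indicator therefore has mean at most $2^{-nR(\bs,\bt)}$ over $F$. The sequences $u$ that give a particular $\bs$ have total probability at most $p(\tilde U^{\bs}|D)$. Hence
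\[
\EE[\pi\,|\,\tilde U^{\bt},D]\le\sum_{\bs\le\bt}p(\tilde U^{\bs}|D)\,2^{-nR(\bs,\bt)},
\]
and Jensen's inequality gives
\[
H(M^{\bt}|Z_j^n,\Cc)\ge\EE\Big[\min_{\bs\le\bt}\big\{nR(\bs,\bt)-\log p(\tilde U^{\bs}|D)\big\}\Big]-K\log(T+1).
\]
As $N\to\infty$, the law of large numbers gives $-\frac1N\log p(\tilde U^{\bs}|D)\to H(\bar U^{\bs}|\bar Z_j,\bar Q,\Lambda)$ in $L^1$. The lower bound in \eqref{eq:sim} now yields
\begin{equation}\label{eq:low}
\liminf_{N\to\infty}\frac1nH(M^{\bt}|Z_j^n,\Cc)\ge\min_{\bs\le\bt}\big\{R(\bs,\bt)+I(\bY;U^{\bs}|Z_j,Q)\big\}.
\end{equation}
Since $M^{\bt}$ is a function of $(\tilde U^{\bt},F)$, the upper bound in \eqref{eq:sim} yields
\begin{equation}\label{eq:up}
\frac1nH(M^{\bt}|X_j^n,Z_j^n,\Cc)\le I(\bY;U^{\bt}|X_j,Z_j,Q)+O\Big(\frac{\log m}{m}\Big).
\end{equation}
Subtract \eqref{eq:up} from \eqref{eq:low}, and take first $m$ and then $N$ large. By \eqref{eq:main}, $\frac1nI(X_j^n;M^{\bt_j}|Z_j^n,\Cc)\ge\Delta_j-\epsilon$ for all $j$.

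{\bf Step 3: Removing the shared randomness.} Each value of $\Cc$ defines a deterministic code, and all these codes have the same description sets. Their relevance vectors are bounded, and the mean of these vectors is at least $(\Delta_j-\epsilon)_j$. The mean of a bounded random vector in $\mathbb R^J$ is a convex combination of finitely many of its values. Concatenate the corresponding codes in rational proportions close to the weights. Relevance is averaged under concatenation, so the resulting code has the same rates and relevances at least $\Delta_j-2\epsilon$. This proves achievability.

\subsection{Cardinality Bounds}
Let the source alphabets be finite. Up to a constant, the information term of each inequality in \eqref{eq:main} is $H(\bY|U^{\bt_j},X_j,Z_j,Q)-H(\bY|U^{\bs},Z_j,Q)$. These $L$ terms are averages over $Q$, so Carath\'eodory's theorem gives $|\mathcal Q|\le L+1$.

Next fix $k$, $l$ and a value $(q,u_k^{l-1})$. Vary the conditional pmf of $U_{k,l}$, and keep the conditional law of $(Y_k,U_{k,l+1},\dots,U_{k,T})$ given $(q,u_k^l)$ fixed. As long as $p(y_k|q,u_k^{l-1})$ is preserved, the pair $(Q,U)$ stays admissible. The entropies in which $U_{k,l}$ does not appear are then unchanged, and the others are affine in the pmf. Thus $|\mathcal Y_k|-1+L$ affine functions must be preserved, and $|\mathcal Y_k|+L$ values of $U_{k,l}$ suffice. This operation enlarges no other conditional support. Apply it for all $k$, $l$ and $(q,u_k^{l-1})$, and relabel the values. With bounded alphabets, compactness makes the region closed. The proof of Theorem~\ref{th:main} is complete. \qed

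\subsection{Total Complexity and the Symbolwise Loss}
Consider the CEO model with a finite label, no side information, and $T$ synchronous decoders, where decoder $t$ has depth vector $t\one$. Call $(R_1,\dots,R_T,\Delta_1,\dots,\Delta_T)$ \emph{sum-achievable} if these relevances are achievable with some rates satisfying $\sum_kR_{k,l}=R_l$ for all $l$. The sum-achievable set is closed, since bounded totals confine the $R_{k,l}$ to a compact set.

\begin{theorem}\label{th:sum}
Under the block loss and under the symbolwise loss, the sum-achievable set is the closure of the set of tuples for which some admissible $(Q,U)$ satisfies
\begin{equation}\label{eq:sum}
\sum_{l=1}^tR_l\ge I(\bY;U^{t\one}|Q),\qquad \Delta_t\le I(X;U^{t\one}|Q)\qquad\forall t\in[T].
\end{equation}
\end{theorem}

For $K=1$, the variable $Q$ can be absorbed into the first auxiliary variable, and \eqref{eq:sum} is \eqref{eq:mkz}.

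\begin{proof}
It suffices to prove the converse for the block loss and the achievability for the symbolwise loss.

Suppose \eqref{eq:main} holds. Put $C_t=\sum_{l\le t}R_l$, $a(t)=I(\bY;U^{t\one}|Q)$ and $b(t)=I(\bY;U^{t\one}|X,Q)$. The choices $\bs=\mathbf 0$ and $\bs=t\one$ give $\Delta_t\le\min\{C_t,a(t)\}-b(t)$. Extend the nondecreasing functions $a$ and $b$ to $[0,T]$ by linear interpolation. Let $\tau_t$ be the least $\tau$ with $a(\tau)=\min\{C_t,a(t)\}$. Then $\tau_t\le t$, and $\tau_t$ is nondecreasing in $t$. Let $\Theta$ be uniform on $[0,1)$ and independent of all else, and set
\[
Q'=(Q,\Theta),\qquad V_{k,t}=U_k^{\lfloor\tau_t+\Theta\rfloor}.
\]
The pair $(Q',V)$ is admissible, and it satisfies \eqref{eq:sum} because
\[
I(\bY;V^{t\one}|Q')=a(\tau_t)\le C_t,\qquad I(X;V^{t\one}|Q')=a(\tau_t)-b(\tau_t)\ge a(\tau_t)-b(t)\ge\Delta_t.
\]

For the achievability we use successive Wyner--Ziv coding, as in \cite{cb2}. Suppose \eqref{eq:sum} holds. Order the pairs $(k,l)$ first by $l$ and then by $k$. The first $\nu$ pairs correspond to a depth vector $\bs_\nu$. Give the $\nu$th pair the rate
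\[
R'_{k,l}=I(\bY;U^{\bs_\nu}|Q)-I(\bY;U^{\bs_{\nu-1}}|Q).
\]
By \eqref{eq:sim}, $H(\bar U^{\bs_\nu}|\bar U^{\bs_{\nu-1}},\bar Q,\Lambda)\le mR'_{k,l}+O(\log m)$. Run Step 2 with rates $R'_{k,l}+\epsilon$ and large $m$. By the random binning argument of Slepian and Wolf \cite{sw}, decoder $t$ recovers $\tilde U^{t\one}$ one pair at a time, with error probability tending to $0$ as $N\to\infty$. Fano's inequality then gives, uniformly in the time index $i$,
\[
I(X_i;M^{t\one}|\Cc)\ge I(X_i;U_i^{t\one},Q_i)-H(U_i^{t\one}|M^{t\one},\Cc)=I(X;U^{t\one}|Q)-o(1).
\]
Step 3 applies to the symbolwise relevance without change.

Finally, $\sum_{l\le t}\sum_kR'_{k,l}=a(t)\le C_t$. Queue the description bits in the above order and send them at total rate $R_l+K\epsilon$ in stage $l$, each bit by the encoder that produced it. Every bit is then sent no later than its original stage, so no decoder loses anything.
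\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Binary Example}
Let $K=2$, $X\sim\Bern(1/2)$ and $Y_k=X\oplus N_k$, where $N_k\sim\Bern(p_k)$ and $X,N_1,N_2$ are independent. All labels equal $X$, there is no side information, and the depth vectors are arbitrary. For $\alpha,\alpha_1,\alpha_2\in[0,1/2]$, define
\begin{align*}
c_k(\alpha)&=h_2(\alpha\star p_k)-h_2(\alpha),\\
G(\alpha_1,\alpha_2)&=1+h_2(\alpha_1\star p_1\star\alpha_2\star p_2)-h_2(\alpha_1\star p_1)-h_2(\alpha_2\star p_2).
\end{align*}

\begin{proposition}\label{pr:bin}
Let $p_1,p_2\in[1/5,1/2)$. Then $\Rc$ is the set of tuples such that, for all $j$ and all $\bs\le\bt_j$,
\begin{equation}\label{eq:bin}
\Delta_j\le R(\bs,\bt_j)+\EE\Big[G(\alpha_{1,s_1},\alpha_{2,s_2})-\sum_{k=1}^2\big(c_k(\alpha_{k,t_{j,k}})-c_k(\alpha_{k,s_k})\big)\Big],
\end{equation}
where $\frac12=\alpha_{k,0}\ge\alpha_{k,1}\ge\dots\ge\alpha_{k,T}\ge0$ are functions of a random variable $Q$ with at most $L+1$ values.
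\end{proposition}

In other words, binary symmetric test channels with time sharing are optimal. Such test channels are adopted as a model for the single-stage problem in \cite{nangir}. We know of no earlier proof of their optimality for two encoders, and we make no claim for $p_k<1/5$.

\begin{proof}
The key is the following inequality. If $V_1-Y_1-X-Y_2-V_2$ is a Markov chain with $V_1,V_2$ finite, and $I(Y_k;V_k|X)=c_k(\alpha_k)$ for $k=1,2$, then
\begin{equation}\label{eq:mgl}
I(X;V_1,V_2)\le G(\alpha_1,\alpha_2).
\end{equation}
We prove it in Steps 1 and 2, working in nats and writing bits as $\pm1$.

{\bf Step 1: Expansion.} A bit with mean $\rho$ has entropy $\ln2-\varphi(\rho^2)$, where
\begin{equation}\label{eq:phi}
\varphi(x)=\sum_{i\ge1}\frac{x^i}{2i(2i-1)},\qquad 0\le x\le1.
\end{equation}
Put $a=(1-2p_1)^2$ and $b=(1-2p_2)^2$, so that $0<a,b\le0.36$. Let $\rho_k=\EE[Y_k|V_k]$, which has mean zero, and let $u=\rho_1^2$ and $v=\rho_2^2$. Then $I(X;V_1)=\EE\varphi(au)$ and
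\[
I(Y_1;V_1|X)=\EE g(u),\qquad g(x)=\varphi(x)-\varphi(ax).
\]
With $u_0=(1-2\alpha_1)^2$, the hypothesis on $V_1$ reads $\EE g(u)=g(u_0)$. The same holds for $V_2$, with $b$ in place of $a$ and $v_0=(1-2\alpha_2)^2$.

The pair $(V_1,V_2)$ has density $1+\sqrt{ab}\,\rho_1\rho_2$ with respect to the product of its marginals. From now on, expectations are taken under this product. We use $I(X;V_1,V_2)=I(X;V_1)+I(X;V_2)-I(V_1;V_2)$ and
\[
(1+w)\ln(1+w)=w+\varphi(w^2)-\sum_{i\ge1}\frac{w^{2i+1}}{2i(2i+1)}.
\]
With $\Psi(x,y)=\varphi(ax)+\varphi(by)-\varphi(abxy)$, they give
\begin{equation}\label{eq:split}
I(X;V_1,V_2)=\EE\Psi(u,v)+S,\qquad S=\sum_{i\ge1}\frac{(ab)^{i+1/2}}{2i(2i+1)}\,\EE[\rho_1u^i]\,\EE[\rho_2v^i].
\end{equation}
Note that $\Psi(u_0,v_0)$ is $G(\alpha_1,\alpha_2)$ in nats. The term $S$ is the possible gain from asymmetric test channels.

Let $\delta_1=(\EE(u-u_0)^2)^{1/2}$ and $\delta_2=(\EE(v-v_0)^2)^{1/2}$. Since $\EE\rho_1=0$, we have $|\EE[\rho_1u^i]|=|\EE[\rho_1(u^i-u_0^i)]|\le i\delta_1$. Likewise $|\EE[\rho_2v^i]|\le i\delta_2$. As $ab\le0.1296$,
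\begin{equation}\label{eq:gain}
S\le\sqrt{ab}\,\delta_1\delta_2\sum_{i\ge1}\frac{i\,(ab)^i}{2(2i+1)}
\le\sqrt{ab}\,\delta_1\delta_2\Big(\frac{ab}6+\frac{(ab)^2}{4(1-ab)}\Big)\le\frac{\sqrt{ab}\,\delta_1\delta_2}{30}.
\end{equation}

{\bf Step 2: The first term loses at least this much.} Fix $v\in[0,1]$, and put $z=bv\le0.36$ and $f(x)=\Psi(x,v)$. On $[0,1)$,
\[
f'(x)=\sum_{i\ge1}\frac{a^i(1-z^i)}{2(2i-1)}x^{i-1},\qquad g'(x)=\sum_{i\ge1}\frac{1-a^i}{2(2i-1)}x^{i-1}.
\]
It follows that
\[
f'\ge\frac{a(1-z)}2\ge0.32\,a,\qquad f''\le\frac{a^2(1-z^2)}6+\frac{a^3}{4(1-a)}.
\]
The ratio of the coefficients of $x^{i-1}$ in $g''$ and in $g'$ is $\frac{i(2i-1)}{2i+1}\cdot\frac{1-a^{i+1}}{1-a^i}$. It equals $(1+a)/3$ for $i=1$ and is at least $6/5$ for $i\ge2$. Hence $g''/g'\ge(1+a)/3$, and the slope $\lambda=f'/g'$ satisfies
\[
-(\ln\lambda)'=\frac{g''}{g'}-\frac{f''}{f'}\ge\frac{1-az}3-\frac{a^2}{2(1-a)(1-z)}\ge\frac{0.8704}{3}-\frac{0.1296}{0.8192}>\frac18.
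\]
Set $\lambda(1)=0$, its limiting value. For $u_0<y<1$ we get $1-\lambda(u_0)/\lambda(y)\le-(y-u_0)/8$. For $0\le y<u_0$ we get $1-\lambda(u_0)/\lambda(y)\ge1-e^{-(u_0-y)/8}\ge(u_0-y)/9$. Therefore, for all $x\in[0,1]$,
\begin{align*}
f(x)-f(u_0)-\lambda(u_0)\big(g(x)-g(u_0)\big)&=\int_{u_0}^xf'(y)\Big(1-\frac{\lambda(u_0)}{\lambda(y)}\Big)dy\\
&\le-\frac{0.32\,a}{18}(x-u_0)^2\le-\frac a{60}(x-u_0)^2.
\end{align*}
Put $x=u$ and average over $u$, using $\EE g(u)=g(u_0)$, and then over $v$. This gives $\EE\Psi(u,v)\le\EE\Psi(u_0,v)-a\delta_1^2/60$. The same argument in the second variable gives
\[
\EE\Psi(u,v)\le\Psi(u_0,v_0)-\frac{a\delta_1^2+b\delta_2^2}{60}\le\Psi(u_0,v_0)-\frac{\sqrt{ab}\,\delta_1\delta_2}{30}.
\]
Together with \eqref{eq:split} and \eqref{eq:gain}, this proves \eqref{eq:mgl}.

{\bf Step 3: The region.} Since $g$ is strictly increasing, $c_k$ decreases strictly from $h_2(p_k)$ to $0$ on $[0,1/2]$. Given an admissible $(Q,U)$ with $|\mathcal Q|\le L+1$, define $\alpha_{k,l}(q)$ by $c_k(\alpha_{k,l}(q))=I(Y_k;U_k^l|X,Q=q)$. These numbers are ordered as required. Applying \eqref{eq:mgl} to $V_k=U_k^{s_k}$ for each $q$ shows that \eqref{eq:ceo} implies \eqref{eq:bin}. Conversely, given $Q=q$, let $Y_k-U_{k,T}-\dots-U_{k,1}$ be a cascade of binary symmetric channels with crossover probability $\alpha_{k,l}(q)$ from $Y_k$ to $U_{k,l}$. Then \eqref{eq:ceo} is exactly \eqref{eq:bin}.
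\end{proof}

\subsection{Vector Gaussian Example}
Let all labels equal $X\sim\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$, and let
\[
Y_k=H_kX+N_k,\qquad Z_j=G_jX+N_j'.
\]
The matrices $H_k$ and $G_j$ are arbitrary. The noises are real standard Gaussian vectors, independent of one another and of $X$. Other nonsingular noise covariances reduce to this case by whitening. Put $S_j=\Sigma_x^{-1}+G_j^{\mathsf T}G_j$ and $c(\Omega)=-\frac12\log|I-\Omega|$.

\begin{proposition}\label{pr:gauss}
For all $K$, $T$ and depth vectors, $\Rc$ is the closure of the set of tuples such that, for all $j$ and all $\bs\le\bt_j$,
\begin{equation}\label{eq:gauss}
\Delta_j\le R(\bs,\bt_j)+\frac12\log\frac{\big|S_j+\sum_kH_k^{\mathsf T}\Omega_{k,s_k}H_k\big|}{|S_j|}-\sum_{k=1}^K\big(c(\Omega_{k,t_{j,k}})-c(\Omega_{k,s_k})\big),
\end{equation}
for some matrices $0=\Omega_{k,0}\preceq\Omega_{k,1}\preceq\dots\preceq\Omega_{k,T}\prec I$. Thus Gaussian test channels without time sharing are optimal.
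\end{proposition}

\begin{proof}
{\bf Step 1: Bounds at a fixed depth.} This step follows \cite{ekrem,ugur}. Fix an admissible $(Q,U)$. Let $\hat N_{k,l}=\EE[N_k|X,U_k^l,Q]$, and let $\Omega'_{k,l}$ be its covariance matrix. These matrices are nondecreasing in $l$, and $\Omega'_{k,0}=0$. The error $N_k-\hat N_{k,l}$ has covariance $I-\Omega'_{k,l}$, so the maximum entropy bound gives
\begin{equation}\label{eq:cr}
c(\Omega'_{k,l})\le h(N_k)-h(N_k|X,U_k^l,Q)=r_{k,l}<\infty.
\end{equation}
In particular, $\Omega'_{k,T}\prec I$.

The conditional density of $X$ given $(U^{\bs},Z_j,Q)$ is proportional to $p(x|z_j)\prod_kp(u_k^{s_k}|x,q)$. Each factor $p(u_k^{s_k}|x,q)$ is the average of the bounded function $p(u_k^{s_k}|\cdot,q)$ under $\mathcal N(H_kx,I)$. The density is thus smooth and positive. Differentiating under the integral shows that its score, evaluated at $X$, is
\[
-S_j\big(X-\EE[X|Z_j]\big)+\sum_kH_k^{\mathsf T}\hat N_{k,s_k}.
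\]
Given $(X,Z_j,Q)$, the vectors $\hat N_{k,s_k}$ are independent with mean zero. The conditional Fisher information matrix is therefore $\mathsf J=S_j+\sum_kH_k^{\mathsf T}\Omega'_{k,s_k}H_k$. We apply the inequality $h(X|V)\ge\frac12\log|2\pi e\,\mathsf J(X|V)^{-1}|$ of \cite{dct,ekrem}. Since $h(X|Z_j)=\frac12\log|2\pi eS_j^{-1}|$, it gives
\begin{equation}\label{eq:fish}
I(X;U^{\bs}|Z_j,Q)\le\frac12\log\frac{\big|S_j+\sum_kH_k^{\mathsf T}\Omega'_{k,s_k}H_k\big|}{|S_j|}.
\end{equation}

{\bf Step 2: Matching the increments.} The bound \eqref{eq:cr} cannot be substituted into \eqref{eq:ceo}, because the $r_{k,l}$ appear there with both signs. We therefore enlarge the matrices. Fix $k$ and drop it from the notation. Let $\Omega_T=\Omega'_T$ and $c^*=c(\Omega_T)\le r_T$. For $l=T-1,\dots,0$ we construct $\Omega_l$ with
\begin{equation}\label{eq:enl}
\Omega'_l\preceq\Omega_l\preceq\Omega_{l+1},\qquad c(\Omega_l)=\min\{r_l,c^*\}.
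\end{equation}
Once $\Omega_{l+1}$ is constructed, we have $\Omega'_l\preceq\Omega'_{l+1}\preceq\Omega_{l+1}$ and
\[
c(\Omega'_l)\le\min\{r_l,c^*\}\le\min\{r_{l+1},c^*\}=c(\Omega_{l+1}).
\]
By continuity, some point $\Omega_l$ of the segment from $\Omega'_l$ to $\Omega_{l+1}$ satisfies \eqref{eq:enl}. Since $r_0=0$, we get $\Omega_0=0$.

Now $c(\Omega_t)-c(\Omega_s)\le r_t-r_s$ whenever $s\le t$, and \eqref{eq:fish} remains true with the larger matrices. Hence \eqref{eq:ceo} implies \eqref{eq:gauss}.

{\bf Step 3: Achievability.} The matrices $A_{k,l}=(I-\Omega_{k,l})^{-1}-I$ are nondecreasing in $l$, with $A_{k,0}=0$. Take $Q$ constant and
\[
U_{k,l}=(A_{k,l}-A_{k,l-1})^{1/2}Y_k+N''_{k,l},
\]
with new independent standard Gaussian noises. The covariance of $N_k$ given $(X,U_k^l)$ is $(I+A_{k,l})^{-1}=I-\Omega_{k,l}$. All variables are jointly Gaussian, so \eqref{eq:cr} and \eqref{eq:fish} hold with equality and $\Omega'=\Omega$. Quantize each $U_{k,l}$ along refining finite partitions that generate the Borel sets. The quantized variables are admissible, and the mutual informations in \eqref{eq:ceo} converge to their finite unquantized values. Since $\Rc$ is closed, \eqref{eq:gauss} is achievable.
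\end{proof}

\subsection{Numerical Evaluation and Comparison of the Two Losses}
We first show that the intermediate depths $\bs$ cannot be omitted. Take $K=1$, $T=2$ and scalar Gaussian variables with $\Sigma_x=1$ and $H_1^2=6$. Decoder $t\in\{1,2\}$ has depth $t$, with $G_1=0$ and $G_2^2=3$. The tuple
\[
(R_{1,1},R_{1,2},\Delta_1,\Delta_2)=(3/2,\,0,\,1,\,1/2)
\]
satisfies the constraints \eqref{eq:gauss} with $s\in\{0,t\}$ for $\Omega_{1,1}=1/2$ and $\Omega_{1,2}=2/3$. However, the two constraints of decoder 1 force $\Omega_{1,1}=1/2$. The constraint $s=1$ of decoder 2 then gives $\Delta_2\le\frac12\log\frac74\approx0.404$, so the tuple is not achievable. By continuity, a gap remains for small $G_1\ne0$. In our normalization, the region stated in \cite[Theorem 1]{mkz2} for uncorrelated noises has only the constraints with $s\in\{0,t\}$. It can therefore be strictly larger than $\Rc$ when the side information changes between stages.

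We next show that the agreement of the two losses in Theorem~\ref{th:sum} does not extend to general decoders with individual rates. Let $K=3$, $T=1$, $Y_1\sim\Bern(1/2)$, $Y_2=Y_1\oplus N$ and $Y_3=Y_1\oplus N'$. Here $Y_1,N,N'$ are independent, $N,N'\sim\Bern(p)$ and $0<p<1/2$. Put $\eta=h_2(p)$. Two decoders without side information have the label $X=(Y_1,Y_2)$ and the depth vectors $(1,1,0)$ and $(1,1,1)$. This is a CEO model.

\begin{proposition}\label{pr:sep}
At rates $(\eta,\eta,1)$ and with $\Delta_2=H(X)=1+\eta$, the largest achievable $\Delta_1$ is $2\eta$ under the block loss and $\eta$ under the symbolwise loss.
\end{proposition}

\begin{proof}
Under the block loss, the rates give $\Delta_1\le2\eta$. Take $U_{k,1}=Y_k$ in \eqref{eq:main}. Decoder 1 gets $\min\{2\eta,1+\eta\}=2\eta$. For decoder 2, the constraints are
\[
\Delta_2\le\sum_{k\notin A}R_{k,1}+H(Y_k:k\in A)-\eta,\qquad A\subseteq\{1,2,3\}.
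\]
For $A=\emptyset$ the right side is $1+\eta$. For other $A$ it is at least $1+\eta$, since $H(Y_k:k\in A)\ge1+(|A|-1)\eta$ and each rate is at least $\eta$.

Under the symbolwise loss, use the scheme of K\"orner and Marton \cite{km}. Encoders 1 and 2 send syndromes of rate $\eta+\epsilon$, with one parity-check matrix from which an i.i.d.\ $\Bern(p)$ sequence can be recovered with high probability. Encoder 3 sends $Y_3^n$. Decoder 1 recovers $N^n$, which gives $\Delta_1=\eta$. Decoder 2 also recovers $(N')^n$, and hence $X^n$.

For the converse, take a code that meets the constraints within $\epsilon$, and let $M=(M_{1,1},M_{2,1})$. The constraint of decoder 2 gives $H(X^n|M,Y_3^n)\le n\epsilon$. Since $H(X|Y_3)=2\eta$, it follows that $H(M|Y_3^n)\ge n(2\eta-\epsilon)$. As $H(M)\le n(2\eta+2\epsilon)$,
\[
\sum_iI(M;Y_{3,i})\le I(M;Y_3^n)\le3n\epsilon.
\]
By \eqref{eq:phi}, $x/2\le\varphi(x)\le x\ln2$. With the Markov chain $M-Y_{1,i}-Y_{3,i}$, this gives $I(M;Y_{1,i})\le\kappa I(M;Y_{3,i})$ for $\kappa=2\ln2/(1-2p)^2$. Also $I(M;X_i)\le I(M;Y_{1,i})+\eta$. The symbolwise relevance of decoder 1 is thus at most $\eta+3\kappa\epsilon$.
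\end{proof}

We leave open the symbolwise region for general decoders with individual rates.

\section{Application to Pattern Classification}
Let the labels be finite. In \emph{list classification}, decoder $j$ outputs a list of candidates for the label sequence $X_j^n$. Call the exponents $E_j\ge0$ \emph{feasible} at rates $(R_{k,l})$ if the following holds for every $\epsilon>0$ and for arbitrarily large $n$. Some code has rates at most $R_{k,l}+\epsilon$, and the list of each decoder $j$ has size at most $2^{n(E_j+\epsilon)}$ and contains $X_j^n$ with probability at least $1-\epsilon$.

\begin{proposition}
Under Assumption~\ref{as}, the exponents $(E_j)$ are feasible if and only if the rates and the relevances $\Delta_j=H(X_j|Z_j)-E_j$ lie in the region of Theorem~\ref{th:main}.
\end{proposition}

\begin{proof}
Fano's inequality for lists gives
\[
H(X_j^n|M^{\bt_j},Z_j^n)\le1+n(E_j+\epsilon)+n\epsilon\log|\mathcal X_j|,
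\]
which proves necessity. Conversely, take a code that satisfies \eqref{eq:ach} and repeat it on $N$ blocks. Decoder $j$ lists all label sequences with posterior probability at least $2^{-nN(E_j+2\epsilon)}$. There are at most $2^{nN(E_j+2\epsilon)}$ of them. By the law of large numbers, the true sequence is listed with probability tending to one as $N\to\infty$.
\end{proof}

The region also bounds the error of online classification, in which each label is revealed after it has been guessed. Let decoder $j$ draw its $i$th guess from the posterior of $X_{j,i}$ given $(M^{\bt_j},Z_j^n,X_j^{i-1})$. For a code satisfying \eqref{eq:ach}, Jensen's inequality and the chain rule bound the average error probability by
\[
1-\frac1n\sum_{i=1}^n\EE\big[p(X_{j,i}|M^{\bt_j},Z_j^n,X_j^{i-1})\big]\le1-2^{-\frac1nH(X_j^n|M^{\bt_j},Z_j^n)}\le1-2^{\Delta_j-\epsilon-H(X_j|Z_j)}.
\]
This is the online counterpart of the bound in \cite{mkz1,ugur}, and one distributed code meets it at all decoders simultaneously. In the setting of Theorem~\ref{th:sum}, the symbolwise posteriors give the same bound with no label revealed.

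\end{document}
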